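# How Far Margin Distribution Bounds for Linear Regression Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Shawe-Taylor and Cristianini [12] bounded the probability that a regressor errs by more than $\theta$ in terms of the norm $D$ of its slacks outside a tube of radius $\theta-\gamma$ on $m$ training points. We ask for the least $\Gamma$ such that, for every distribution and with confidence $1-\delta$, this probability is at most $(D/\gamma+\Gamma)^2/m$ for all linear functions of $d\ge2$ variables. Put $L=\frac{d-1}{2}\ln\frac\theta\gamma+\ln\frac1\delta$. For $\gamma<\theta$, $\delta\le1/4$ and $m$ beyond an explicit threshold, we show that
$$\Gamma=\sqrt{\max\left\{L,\ \tfrac12\left(L+\ln\ln\ln m\right)\right\}}\ \pm\ O(\sqrt d).$$
In particular, no $\Gamma$ independent of $m$ exists for a tube of positive radius. For least squares, where $\gamma=\theta$, the triple logarithm disappears and the formula becomes $\sqrt{\ln(1/\delta)}\pm O(\sqrt d)$. Two examples give the lower bounds. The matching upper bounds hold for all $m\ge16$ and assume nothing about norms, ranges or moments. The same results hold for the $l_1$ measure of the slacks.

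## 1 Introduction

Slack variables allow a margin bound to tolerate training points that miss their target. Freund and Schapire [4] bounded the mistakes of the perceptron by $(D/\gamma+R/\gamma)^2$, where $D$ is the Euclidean norm of the slacks and $R$ is the radius of the data. Shawe-Taylor and Cristianini [12, 13] obtained high-confidence bounds from the same quantity and carried them over to regression, with least squares as a special case. For a class of $d$-dimensional linear functions with range $[a,b]$, the main term of Theorem 5.2 of [12] has order $(d+D^2/\gamma^2)\log^2(m(b-a)/\gamma)/m$.

Later work has moved such bounds towards the shape $(D/\gamma+\Gamma)^2/m$. Relative deviation bounds for VC classes [9] give it with $\Gamma^2=O(d\ln m+\ln(1/\delta))$. Kontorovich and Larsen [7] show that those deviation bounds are tight for halfspaces, and that even homogeneous halfspaces in the plane need a $\ln\ln m$ term. When weights and inputs have bounded norm, optimistic rates [14] and tight margin bounds [8] are available, again with logarithms of the sample size. Sharp constants are known for the square loss with Gaussian inputs [16].

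Some results avoid both the logarithm and restrictions on the size of the inputs. Mourtada, Vaškevičius and Zhivotovskiy [11] bound the expected risk of truncated least squares in this way. Closer to our question, Hayakawa, Lyons and Oberhauser [6, Theorem 24] show that the convex hull of $O((d\ln(2/\epsilon)+\ln(1/\delta))/\alpha)$ points from any symmetric distribution contains $1-\epsilon$ times its region of depth $\alpha$. By polarity this constrains weight vectors with no slack at all, though it only places them in the closed convex hull of the vectors with small error.

In this paper we find the best possible $\Gamma$ for linear regression, to within an additive $O(\sqrt d)$, once the sample is large enough. One example shows that the ratio $\theta/\gamma$ costs $\frac{d-1}2\ln(\theta/\gamma)$. A second shows that a tube of positive radius costs a triple logarithm of the sample size. We then prove that there are no further costs of this kind, and that least squares pays neither.

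An example is a pair $z=(x,y)\in\mathbb R^d\times\mathbb R$, where $x$ may be any vector of features. The training sequence $S=(z_1,\dots,z_m)$ is drawn independently from a distribution $P$, and repeated points are counted with multiplicity. Fix $0<\gamma\le\theta$ and put $\rho=\theta/\gamma$. For $w\in\mathbb R^d$ and $p\in\{1,2\}$ write
$$r_w(z)=|\langle w,x\rangle-y|,\qquad \mathrm{er}(w)=P\{r_w>\theta\},$$
$$\xi_w(z)=\frac{(r_w(z)-\theta+\gamma)_+}{\gamma},\qquad E_p(w)=\sum_{i=1}^m\xi_w(z_i)^p .$$
Thus $E_2=D^2/\gamma^2$, and $E_1$ is the $l_1$ norm of the slacks divided by $\gamma$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants keep their values.

**Definition 1.1** *The* excess $\Gamma_p=\Gamma_p(m,d,\rho,\delta)$ *is the infimum of the numbers $g\ge0$ with the following property. For every $P$, with probability at least $1-\delta$, all $w\in\mathbb R^d$ satisfy*
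$$\mathrm{er}(w)\le\frac1m\left(\sqrt{E_p(w)}+g\right)^2 .$$

The coefficient one on $\sqrt{E_p}$ is the smallest of interest. If all residuals lie just above $\theta$, any smaller coefficient forces $g$ to be of order $\sqrt m$.

## 2 Linear Regressors

Throughout the paper $d\ge2$, $m\ge16$, $0<\delta\le1/4$, $\rho\ge1$ and $p\in\{1,2\}$. We set
$$A=\frac{d-1}2\ln\rho,\qquad L=A+\ln\frac1\delta,\qquad G=\sqrt{\max\left\{L,\tfrac12(L+\ln\ln\ln m)\right\}}.$$

**Theorem 2.1** *Suppose that $m\ge\max\{L^2,\,2Le^{A}\}$. Then*

*(a) $\Gamma_p\ge\sqrt L-C\sqrt d$;*

*(b) if also $\rho\ge1+1/\ln m$, then $\Gamma_p\ge G-C\sqrt d$.*

**Theorem 2.2** *For every $m\ge16$,*

*(a) $\Gamma_p\le G+C\sqrt d$;*

*(b) if $\rho=1$, then $\Gamma_p\le\sqrt L+C\sqrt d$.*

Hence, for fixed $d$, $\delta$ and $\rho>1$, the excess is $\sqrt{\frac12\ln\ln\ln m}+O(1)$, while for $\rho=1$ it stays bounded. The triple logarithm is the price of the coefficient one: Corollary 4.7 gives $m\,\mathrm{er}(w)\le4E_p(w)+C(L+d)$ with no term in $m$. As in [12], the upper bound can be made to hold for all $\gamma$ simultaneously (Corollary 4.10).

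The threshold in Theorem 2.1 is exponential in $d$ when $\rho>1$. Proposition 3.3 shows that the order $d\ln(2\rho)$ is already attained at $m\ge2d\rho$, but we do not determine its constant there. The lower bounds concern statements that hold for all $w$, as those of [12] do. A particular algorithm may do better.

## 3 Lower Bounds

To prove $\Gamma_p\ge g$ it suffices to find a distribution under which, with probability greater than $\delta$, some $w$ has $\sqrt{m\,\mathrm{er}(w)}-\sqrt{E_p(w)}\ge g$.

In all our examples $y=0$ and $\|x\|\le1$, and any probability not assigned explicitly is placed at $x=0$. Each example uses weights from a closed ball, so the class has bounded range and is sturdy in the sense of [12]. Atoms can be removed by attaching to each input a continuous random tag that the functions ignore. The examples therefore meet the hypotheses of [12].

**Lemma 3.1** *There are $N=\lceil(\rho/2)^{(d-1)/2}\rceil$ unit vectors $v_1,\dots,v_N\in\mathbb R^d$ with $|\langle v_i,v_j\rangle|<1-1/\rho$ for $i\ne j$. This number satisfies $e^{A-d}\le N\le2e^A$.*

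**Proof**: The bounds on $N$ are immediate, and we may assume $\rho>2$. For a unit vector $v$ and a uniformly random unit vector $u$, the variable $1-\langle u,v\rangle^2$ has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $t^{(d-1)/2}$. Hence $|\langle u,v\rangle|\ge1-1/\rho$ has probability at most $(2/\rho)^{(d-1)/2}$, and the vectors can be chosen greedily. ∎

**Lemma 3.2** *If $N$ atoms each have probability $\ell/(m+\ell)$, where $\ell>0$, then one of them is absent from $S$ with probability at least $a/(1+a)$, where $a=Ne^{-\ell}$.*

**Proof**: The number $U$ of absent atoms has mean $N(1+\ell/m)^{-m}\ge a$. Absences are pairwise negatively correlated, so $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Now use $\Pr\{U>0\}\ge(\mathbb EU)^2/\mathbb EU^2$. ∎

**Proof of Theorem 2.1(a)**: Take the vectors of Lemma 3.1 and put $\ell=\ln(N/(3\delta))$, so that $L-d-2\le\ell\le L$. If $\ell\le1$ the claim is trivial. Otherwise give each $v_i$ probability $\ell/(m+\ell)$, which is possible because $m\ge2Le^A$.

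With probability at least $3\delta/(1+3\delta)>\delta$, some $v_i$ is absent. For $\theta'$ slightly larger than $\theta$, the vector $w=\theta'v_i$ has residual above $\theta$ at $v_i$ and at most $\theta-\gamma$ at every other atom. Thus $E_p(w)=0$, while $m\,\mathrm{er}(w)\ge\ell-\ell^2/m\ge\ell-1$. ∎

The next construction adapts the product of circles used for halfspaces in [7]; see also [15].

**Proposition 3.3** *If $m\ge2d\rho$, then $\Gamma_p^2\ge c\,d\ln(2\rho)$.*

**Proof**: In each of $\lfloor d/2\rfloor$ orthogonal planes take the $N=\lceil\sqrt{\rho/2}\,\rceil$ vectors of Lemma 3.1. Give each probability $\ell/(m+\ell)$ with $\ell=\ln(3N/2)$. This is possible since $N\ell\le N^2\le2\rho$.

Each plane has an absent vector with probability at least $2/5$. By Markov's inequality, at least an eighth of the planes have one with probability at least $11/35>\delta$. Sum one absent vector from each such plane and multiply by $\theta'$ as before. The resulting $w$ has $E_p(w)=0$ and $m\,\mathrm{er}(w)\ge\lfloor d/2\rfloor\ell/16$. ∎

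### 3.1 The triple logarithm

We now repeat the directions at many lengths. A weight vector aimed at a short input has very large slack on the longer ones, and this slack must be smaller than the fluctuation we wish to exploit. We therefore let the expected counts grow doubly exponentially, which leaves room for about $\ln\ln m$ lengths.

**Proof of Theorem 2.1(b)**: By part (a) we may assume that $L\le\ln\ln\ln m$ and that $m$ exceeds a large absolute constant. Take the vectors of Lemma 3.1 and put
$$b=\frac{2\rho}{\rho-1},\qquad n=\left\lfloor\tfrac12\ln\ln m\right\rfloor,\qquad k_j=m^{3^{\,j-n-1}}\quad(1\le j\le n).$$
Then $k_n=m^{1/3}$, $k_{j-1}=k_j^{1/3}$ and $\ln k_1\ge(\ln m)^{2/5}$. Our assumptions give $\rho\le(\ln\ln m)^2$ and $b\le2+2\ln m$, and both $N$ and $1/\delta$ are at most $2\ln\ln m$. So each of $\rho,b^n,n,N,1/\delta$ is $k_1^{o(1)}$ as $m\to\infty$, uniformly in the other parameters.

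Give the point $x_{ij}=b^{-j}v_i$ probability $k_j/m$, and let $U_{ij}$ count its occurrences in $S$. These points have total probability at most $2Nm^{-2/3}$. By Le Cam's inequality for their total count, the $U_{ij}$ are jointly within total variation distance $4N^2m^{-1/3}=o(\delta)$ of independent Poisson variables with means $k_j$.

Put $\ell=\ln(nN/\delta)$ and $a=\sqrt{2\ell}-2$. The standard normal tail beyond $a$ is at least the density at $a+1$, which exceeds $4e^{-\ell}$ because $\ell$ is large. The Berry–Esseen error is at most $Ck_1^{-1/2}\le e^{-\ell}$. For the Poisson variables, therefore, each event
$$U_{ij}\le k_j-a\sqrt{k_j}\tag{1}$$
has probability at least $3e^{-\ell}$, and one of them occurs with probability at least $1-e^{-3\delta}\ge\frac32\delta$. By Chebyshev's inequality, all counts are at most twice their means except with probability $nN/k_1=o(\delta)$. So with probability greater than $\delta$ the actual counts are all at most twice their means, and some pair $(i,j)$ satisfies (1).

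For this pair take $w=\theta'b^jv_i$, with $\theta'\in(\theta,2\theta)$ close to $\theta$. Its residual at $x_{ij}$ is $\theta'$, so $m\,\mathrm{er}(w)\ge k_j$. Its slacks are as follows.

- At $x_{ij}$, the slack $\xi_w$ tends to one as $\theta'\downarrow\theta$.
- At the other points of level $j$ it vanishes, by Lemma 3.1.
- At levels above $j$ it vanishes, since the residual is at most $2\theta/b=\theta-\gamma$.
- At levels below $j$ it is at most $2\rho b^n$. These levels contribute at most $8\rho^2b^{2n}nNk_j^{1/3}\le\sqrt{k_j}$ to $E_p(w)$.

Taking $\theta'$ close enough to $\theta$ gives $E_p(w)\le k_j-(a-2)\sqrt{k_j}$. Hence
$$\sqrt{m\,\mathrm{er}(w)}-\sqrt{E_p(w)}\ge\frac{a-2}2=\sqrt{\ell/2}-2 .$$
Since $\ell\ge L+\ln\ln\ln m-d-2$, the result follows. ∎

## 4 Upper Bounds

We work with the clipped loss $\psi_w=\min\{1,\xi_w\}^2$, which lies between the indicator of an error and $\xi_w^p$. The main step is a cover of these losses whose accuracy is relative to the size of the loss, and whose cardinality does not depend on the number of points. We need two published results.

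**Theorem 4.1** *[1] Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with centroid at the origin, and let $0<\alpha\le1$. Then $K$ can be covered by at most $C^d\alpha^{-(d-1)/2}$ sets $v+Q$, where each $Q=-Q$ is a convex body and $v+2Q\subseteq(1+\alpha)K$.*

**Theorem 4.2** *[5] Let $0<\alpha\le1$. A class of $[0,1]$-valued functions on a finite set, with pseudo-dimension at most $d$, has an $\alpha$-cover in the normalized $l_1$ distance with at most $e(d+1)(2e/\alpha)^d$ members.*

We also need a leave-one-out inequality for the uniform distribution on an intersection of slabs.

**Lemma 4.3** *Let $K=\{h\in\mathbb R^d:|\langle h,a_i\rangle|\le1,\ 1\le i\le n\}$, and let $K_i$ be obtained by omitting constraint $i$. Then, summing over the $i$ for which $K_i$ is bounded,*
$$\sum_i\left(1-\frac{\operatorname{vol}K}{\operatorname{vol}K_i}\right)\le d .$$

**Proof**: See Appendix A. ∎

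**Proposition 4.4** *Fix examples $z_1,\dots,z_n$ and identify functions with their vectors of values. Let $R>0$ and $0<\epsilon\le1/2$. Let $V$ be a finite set of weight vectors $w$, each having $\xi_w(z_i)>3$ for at most $R$ indices. Put $s(w)=R+\|\psi_w\|_1$. There is a set $\mathcal G\subset[0,1]^n$ with $\ln|\mathcal G|\le A+Cd\ln(1/\epsilon)$ such that each $w\in V$ has a $g\in\mathcal G$ with*
$$\|\psi_w-g\|_2^2\le\epsilon s(w),\qquad\|(g-\psi_w)_+\|_1\le\epsilon s(w).$$

The proof counts by random subsampling, in the manner of [2, 5], and compares a prior with a posterior, as in [10].

**Proof**: Rescale so that $\gamma=1$. Put $\eta=\sqrt{\epsilon/160}<1/8$, $J=\lceil\log_2\eta^{-2}\rceil$ and $\phi_w=(\psi_w-64\eta^2)_+$. Call an index set $H$ a *container* for $w$ if
$$|H|\le4s(w)/\eta^2\qquad\text{and}\qquad\sum_{i\notin H}\phi_w(z_i)\le4\eta^2s(w).$$
We construct a single random set $H$ which, for each $w\in V$, is a container with probability at least $e^{-A}\eta^{Cd}$. If $R\ge n/2$ the set of all indices will do, so assume $R<n/2$.

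*Step 1: a volume integral.* Put $\sigma_u(z)=\rho+3-r_u(z)$, so that $\xi_u=(4-\sigma_u)_+$. Choose $\tau>0$ so small that the $d$ auxiliary examples $(\tau e_j,0)$ have $\sigma_w\ge1$ for all $w\in V$. For a finite list $T$ of examples containing these, define the bounded sets
$$K_T=\{u:\sigma_u(z)\ge\tfrac12\ \text{for all }z\in T\},\qquad M_T(u)=\{h:|\langle h,x\rangle|\le\sigma_u(z)\ \text{for all }z\in T\}.$$
A vector $h$ lies in $M_T(u)$ exactly when $\sigma_{u+h}$ and $\sigma_{u-h}$ are both nonnegative on $T$. Thus $u+M_T(u)$ is a Macbeath region.

Suppose $K_T$ has positive volume. Dilating it about its centroid by $1+1/(16\rho)$ changes residuals on $T$ by at most $2(\rho+3)/(16\rho)\le1/2$, so $\sigma$ stays nonnegative there. Apply Theorem 4.1 with $\alpha=1/(16\rho)$. If $u\in v+Q$, then $u\pm Q\subseteq v+2Q$, and so $Q\subseteq M_T(u)$. Each covering set therefore contributes at most one to the following integral, giving
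$$Z_T:=\int_{K_T}\frac{du}{\operatorname{vol}M_T(u)}\le C^de^A.\tag{2}$$

*Step 2: the random set.* Let $T$ consist of the auxiliary examples and $\ell=\lfloor dn/R\rfloor$ independent uniform draws from $z_1,\dots,z_n$. If $K_T$ has volume zero, put $H=\emptyset$. Otherwise draw $u_1\in K_T$ with density $1/(Z_T\operatorname{vol}M_T(u_1))$. Then draw $u_2,\dots,u_J$ independently and uniformly from $u_1+4\eta M_T(u_1)$, and put
$$H=\{i:\xi_{u_j}(z_i)>8\eta\ \text{for some }j\le J\}.$$

*Step 3: a second experiment.* Fix $w\in V$, and call an index good if $\sigma_w(z_i)\ge1$. At most $R$ indices are not good. In the second experiment the $\ell$ draws are uniform on the good indices, and $u_j=w+\eta h_j$, where the $h_j$ are independent and uniform on $M_T(w)$. Define $H$ by the same formula.

If $\phi_w(z_i)>0$, then $\xi_w(z_i)>8\eta$. At least one of $w\pm\eta h_j$ has residual no smaller than that of $w$ at $z_i$. By symmetry, $i$ is missed by $H$ with probability at most $2^{-J}$. Hence
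$$\mathbb E\sum_{i\notin H}\phi_w(z_i)\le\eta^2s(w).$$

At most $s(w)/(16\eta^2)$ indices have $\xi_w(z_i)>4\eta$. Any other index is good. If it also satisfies $|\langle h_j,x_i\rangle|\le\sigma_w(z_i)$ for all $j$, then
$$\sigma_{u_j}(z_i)\ge(1-\eta)(4-4\eta)\ge4-8\eta\quad\text{for all }j,$$
and so $i\notin H$.

To count the remaining indices, add one further uniform good draw $z=(x,y)$ to $T$. Apply Lemma 4.3 to the inputs of the enlarged list, each divided by its value of $\sigma_w$. The $\ell+1$ draws are exchangeable, so $|\langle h_j,x\rangle|>\sigma_w(z)$ has probability at most $d/(\ell+1)\le R/n$. It follows that
$$\mathbb E|H|\le s(w)/(16\eta^2)+JR\le s(w)/\eta^2.$$
By Markov's inequality, the second experiment produces a container with probability at least $1/2$.

*Step 4: comparing the experiments.* In Step 2, all $\ell$ draws are good with probability at least $(1-R/n)^\ell\ge4^{-d}$. Conditionally on this event, $T$ has the law used in Step 3. Fix such a $T$, write $M=M_T(w)$, and suppose all $u_j\in w+\eta M$. Then
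$$u_1\in K_T,\qquad\tfrac12M\subseteq M_T(u_1)\subseteq2M,\qquad u_j-u_1\in4\eta M_T(u_1).$$
The density of $(u_1,\dots,u_J)$ in Step 2 is therefore at least $Z_T^{-1}2^{-d}(8\eta)^{-d(J-1)}(\operatorname{vol}M)^{-J}$. In Step 3 it equals $(\eta^d\operatorname{vol}M)^{-J}$. By (2), Step 2 produces a container for $w$ with probability at least
$$\tfrac12\,4^{-d}\,C^{-d}e^{-A}\,\eta^d\,8^{-dJ}\ge e^{-A}\eta^{Cd}.$$

*Step 5: the cover.* We can write $\phi_w(z)=\chi(\langle w,x\rangle-y)+\chi(y-\langle w,x\rangle)$ for a fixed nondecreasing $\chi$ with values in $[0,1]$. Each summand ranges over a class of pseudo-dimension at most $d$. By Theorem 4.2, the restrictions of the $\phi_w$ to $H$ have an $l_1$ cover of radius $\eta^4|H|$ and size at most $\eta^{-Cd}$. Pick a uniform member of this cover and extend it by zero. For each $w\in V$, the resulting random vector lies in the closed $l_1$ ball of radius $8\eta^2s(w)$ about $\phi_w$ with probability at least $e^{-A}\eta^{Cd}$.

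Go through $V$ in order of increasing $s(w)$, keeping each vector whose ball is disjoint from the balls already kept. At most $e^A\eta^{-Cd}$ vectors are kept. Let $\mathcal G$ consist of their functions $\phi_w$. Every $w\in V$ then has a $g\in\mathcal G$ with $\|\phi_w-g\|_1\le16\eta^2s(w)$. The second assertion follows because $\phi_w\le\psi_w$. For the first,
$$\|\psi_w-g\|_2^2\le2\|\psi_w-\phi_w\|_2^2+2\|\phi_w-g\|_1\le(128+32)\eta^2s(w)=\epsilon s(w).\qquad∎$$

### 4.1 From covers to generalization

Write $\nu(w)=m\,\mathbb E\psi_w(z)$ and $\hat\nu(w)=\sum_{i\le m}\psi_w(z_i)$, omitting $w$ when it is clear. Then $m\,\mathrm{er}(w)\le\nu$ and $\hat\nu\le E_p(w)$.

**Definition 4.5** *A vector $w$ is* $k$-tame *for $S$ if $\nu(w)\ge k$, $mP\{\xi_w>3\}\le2k$, and at most $2k$ points of $S$ have $\xi_w>3$.*

**Proposition 4.6** *Fix $t>0$, put $\Lambda=A+t+d$, and fix $k\ge\Lambda$. With probability at least $1-e^{-t}$, every $k$-tame $w$ satisfies*
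$$\sqrt\nu-\sqrt{\hat\nu}\le\sqrt\Lambda+C\sqrt d .$$
*If $k\ge\Lambda^2$, the same holds with $\sqrt{\Lambda/2}$ in place of $\sqrt\Lambda$.*

**Proof**: We show that with the stated probability every $k$-tame $w$ satisfies
$$\nu-\hat\nu\le\min\left\{2\sqrt{\hat\nu\Lambda}+\Lambda,\ \sqrt{2\nu\Lambda}\right\}+C_1\sqrt{d\nu}.\tag{3}$$
To preserve the constants we use a long ghost sample, a device found in [3]. Put
$$q=\lceil2\Lambda/d\rceil,\qquad R=8qk,\qquad\epsilon=\frac{d^2}{2\Lambda^2},\qquad\Lambda'=\Lambda+Cd\ln(1/\epsilon),$$
with $C$ large enough. Note that $\sqrt{\Lambda'}\le\sqrt\Lambda+C\sqrt d$. Draw an $m\times q$ array of independent examples whose first column is $S$. For a vector $g$ indexed by the array, let $\hat g$ be its sum over the first column, and let $\bar g$ be its total sum divided by $q$. Write $\bar\nu$ for the latter quantity when $g=\psi_w$.

We claim that with probability at least $1-e^{-t}/2$, every $w$ having $\xi_w>3$ on at most $R$ entries satisfies
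$$\bar\nu-\hat\nu\le\min\left\{2\sqrt{\hat\nu\Lambda'}+\Lambda',\ \sqrt{2\bar\nu\Lambda'}\right\}+C\sqrt{\epsilon s(w)\Lambda'},\tag{4}$$
where $s(w)=R+q\bar\nu$. By exchangeability we may fix the entries and permute each row independently and uniformly. There are finitely many outcomes. Choosing one violating $w$ for each outcome that has one reduces the claim to a finite set $V$. Let $\mathcal G_j$, $j\ge0$, be the covers of Proposition 4.4 with accuracies $2^{-j}\epsilon$, and let $g_j\in\mathcal G_j$ approximate $\psi_w$.

For fixed $g\in\mathcal G_0$, the variable $\hat g$ is a sum of independent $[0,1]$-valued terms and has mean $\bar g$. For $0\le a\le\bar g$, its lower-tail Chernoff exponent $a\ln(a/\bar g)-a+\bar g$ is at least $(\sqrt{\bar g}-\sqrt a)^2$ and at least $(\bar g-a)^2/(2\bar g)$. Also $\Lambda'\ge\ln|\mathcal G_0|+t+3$. Hence, except with probability $2e^{-t-3}$,
$$\bar g-\hat g\le\min\left\{2\sqrt{\hat g\Lambda'}+\Lambda',\ \sqrt{2\bar g\Lambda'}\right\}\quad\text{for all }g\in\mathcal G_0 .$$

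For any fixed vector $f$, Hoeffding's inequality gives $\Pr\{\bar f-\hat f>\|f\|_2\sqrt{2u}\}\le e^{-u}$. Apply this to all $f\in\mathcal G_{j+1}-\mathcal G_j$ with
$$u=\ln(|\mathcal G_j||\mathcal G_{j+1}|)+t+j+3\le C(j+1)\Lambda'.$$
All the exceptional probabilities together sum to less than $e^{-t}/2$. Outside these events, the links $g_{j+1}-g_j$ contribute at most
$$\sum_{j\ge0}C\sqrt{2^{-j}\epsilon s(w)(j+1)\Lambda'}\le C\sqrt{\epsilon s(w)\Lambda'}$$
to $\bar\nu-\hat\nu$. Since $g_j\to\psi_w$, $\hat g_0\le\hat\nu+\epsilon s(w)$ and $\bar g_0\le\bar\nu+\epsilon s(w)$, this proves (4).

Now condition on an $S$ for which some $k$-tame $w$ violates (3), and fix that $w$. Then $\hat\nu<\nu$ and $\nu\ge\Lambda\ge d$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ the other columns satisfy both of the following.

- Their sum of $\psi_w$ is within $2\sqrt{q\nu}$ of $(q-1)\nu$.
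- At most $8(q-1)k$ of their entries have $\xi_w>3$.

In that case at most $R$ entries of the whole array have $\xi_w>3$, and
$$s(w)\le11q\nu,\qquad\sqrt{\bar\nu}\le\sqrt\nu+1,\qquad\bar\nu-\hat\nu\ge(1-1/q)(\nu-\hat\nu)-2\sqrt\nu .$$
In particular $\epsilon s(w)\Lambda'\le Cd\nu$. If (4) held for $w$, we would obtain
$$(1-1/q)(\nu-\hat\nu)\le\min\left\{2\sqrt{\hat\nu\Lambda}+\Lambda,\ \sqrt{2\nu\Lambda}\right\}+C\sqrt{d\nu}.$$
As $q\ge2\Lambda/d\ge2$, this implies $(\nu-\hat\nu)/q\le C\sqrt{d\nu}$, and hence (3), provided $C_1$ is large enough. So (4) fails. It follows that (3) fails with probability at most $e^{-t}$.

The first term of the minimum in (3) gives $\nu\le(\sqrt{\hat\nu}+\sqrt\Lambda)^2+C_1\sqrt{d\nu}$. Hence $\Delta=\sqrt\nu-\sqrt{\hat\nu}$ is at most $\sqrt\Lambda+C_1\sqrt d$. If $\Delta\ge0$, the second term gives
$$\Delta=\frac{\nu-\hat\nu+\Delta^2}{2\sqrt\nu}\le\sqrt{\Lambda/2}+C\sqrt d+\frac{C\Lambda}{\sqrt\nu},$$
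which proves the last assertion. ∎

**Corollary 4.7** *With probability at least $1-\delta$, all $w$ satisfy*
$$\sqrt\nu\le\sqrt{\hat\nu}+\sqrt{L+2\ln\ln(\nu+3)}+C\sqrt d,\tag{5}$$
*and consequently $\nu\le4\hat\nu+C(L+d)$.*

**Proof**: Apply Proposition 4.6 for each $j\ge0$, with $k=2^j(L+d+2)$ and $t=\ln((j+2)^2/\delta)$. Inequality (5) is trivial if $\nu<L+d+2$ or $\hat\nu\ge\nu$. Otherwise $k\le\nu<2k$ for some $j\le\log_2\nu$, and $w$ is $k$-tame, which gives (5). Squaring yields $\nu\le3\hat\nu+3L+6\ln\ln(\nu+3)+Cd$, and $6\ln\ln(\nu+3)\le\nu/4+C$. ∎

To reduce the double logarithm in (5), we use the slack that clipping discarded. A vector whose slacks underestimate its error can have very few large ones, and it is therefore tame over a wide range of $k$. Put
$$F(w)=|\{i:\xi_w(z_i)>2\}|,\qquad E_0(w)=\hat\nu(w)+\tfrac12F(w),\qquad B=L+d.$$
Note that $E_0\le E_p$.

**Lemma 4.8** *With probability at least $1-\delta/2$, inequality (5) holds for all $w$, and every $w$ with $E_0(w)<\nu$ and $\nu\ge C_2B^5$ satisfies $\nu-\hat\nu\le\nu^{3/5}$ and is $k$-tame for all $k\in[\nu^{2/3},\nu]$.*

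**Proof**: Apply Corollary 4.7 with $\delta/4$ to the pairs $(\theta,\gamma)$ and $(\theta+2\gamma,\gamma)$. The first application gives (5), with a larger $C$. The clipped loss of the second pair is $\min\{1,(\xi_w-2)_+\}^2$, and its ratio is $\rho+2\le3\rho$. Hence $mP\{\xi_w>3\}\le4F(w)+CB$.

For $w$ as in the statement, and $C_2$ large enough, (5) gives
$$\nu-\hat\nu\le C\sqrt{\nu\,(B+\ln\ln(\nu+3))}\le\nu^{3/5}.$$
Since $E_0(w)<\nu$, we get $F(w)\le2\nu^{3/5}$. Thus $F(w)$ and $mP\{\xi_w>3\}$ are both at most $\nu^{2/3}$. ∎

From now on let $\kappa_j=\exp((3/2)^j)$ for $j\ge1$, and call the intervals $[\kappa_j,\kappa_{j+1})$ *blocks*. If $\nu$ lies in block $j$, then $\kappa_j\in[\nu^{2/3},\nu]$. The next result contains Theorem 2.2(a).

**Theorem 4.9** *With probability at least $1-\delta$, all $w$ satisfy $\sqrt{m\,\mathrm{er}(w)}\le\sqrt{E_0(w)}+G+C\sqrt d$.*

**Proof**: Put $t=\ln(6\ln\ln m/\delta)$ and $\Lambda=A+t+d$, so that $B\le\Lambda\le2G^2+Cd$. At most $3\ln\ln m$ of the $\kappa_j$ lie in $[\Lambda^2,m]$. With probability at least $1-\delta$, the conclusion of Proposition 4.6 holds for each of them, and so does that of Lemma 4.8.

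There is nothing to prove if $E_0(w)\ge\nu$. If $\nu<C_2\Lambda^5$, then $2\ln\ln(\nu+3)\le C\sqrt\Lambda\le C(G+\sqrt d)$, and (5) gives the result. In the remaining case $w$ is $\kappa_j$-tame for the block containing $\nu$, and $\Lambda^2\le\kappa_j\le m$. Hence
$$\sqrt\nu\le\sqrt{\hat\nu}+\sqrt{\Lambda/2}+C\sqrt d\le\sqrt{E_0(w)}+G+C\sqrt d.\qquad∎$$

**Corollary 4.10** *Fix $\theta>0$. With probability at least $1-\delta$, for all $w$ and all $\gamma\in(0,\theta]$,*
$$\mathrm{er}(w)\le\frac1m\left(\sqrt{E_p(w)}+G+C\sqrt d\right)^2,$$
*where $E_p$ and $G$ are evaluated at $\gamma$.*

**Proof**: Apply Theorem 4.9 to $\gamma_j=2^{-j}\theta$, $j\ge0$, with failure probability $\delta/(j+2)^2$. Given $\gamma$, choose $j$ with $\gamma_j\le\gamma<2\gamma_j$. The clipped loss is nondecreasing in the margin, and a point whose slack exceeds $2$ at $\gamma_j$ has slack above $3/2$ at $\gamma$. So $E_0$ at $\gamma_j$ is at most $E_p$ at $\gamma$. The changes of margin and confidence increase $L$ by at most $d+2\ln(j+2)\le C(d+\sqrt A)$. They therefore increase $G$ by at most $C\sqrt d$. ∎

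## 5 Least Squares

When $\gamma=\theta$ the tube has radius zero, and $E_2$ and $E_1$ are the least squares and least absolute deviation criteria. The example of Section 3.1 breaks down, because short inputs now carry slack as well. We show that only $O(d)$ blocks can matter for any one distribution.

**Proof of Theorem 2.2(b)**: Rescale so that $\theta=\gamma=1$. Then $\xi_w=r_w$ and $A=0$. Apply Corollary 4.7 in dimension $d+1$, with inputs $(x,y)$, target zero, threshold $2$ and margin $1$. Using the weights $(2/\tau)(w,-1)$, we find that with probability at least $1-\delta/4$,
$$mP\{r_w>\tau\}\le4\,|\{i:r_w(z_i)>\tau/2\}|+C_3B\qquad\text{for all }w\text{ and }\tau>0.\tag{6}$$
We may take $C_3\ge32$. Put $\nu_0=(2B)^{C_4d}$, where $C_4$ is sufficiently large. Call $w$ *flat* if $\nu\ge\nu_0$, $mP\{r_w>1\}\ge\nu/2$, and
$$mP\{r_w>\tau\}\le\begin{cases}C_3(\nu\tau^{-p}+B)&\text{for all }\tau>0,\\ C_3(\nu^{3/5}\tau^{-p}+B)&\text{for all }\tau\ge4.\end{cases}$$
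This property does not depend on $S$.

We claim that at most $2d+2$ blocks contain the value $\nu(w)$ of a flat vector. Otherwise, by taking alternate occupied blocks, we find $n=d+2$ flat vectors $w_1,\dots,w_n$ whose values satisfy $\nu_{i+1}\ge\nu_i^{3/2}$. For $l\ne i$ define $\tau_{il}>0$ by
$$\tau_{il}^p=\begin{cases}8C_3n\,\nu_l/\nu_i&l<i,\\16+8C_3n\,\nu_l^{3/5}/\nu_i&l>i.\end{cases}$$
Flatness gives
$$mP\{r_{w_l}>\tau_{il}\}\le\frac{\nu_i}{8n}+C_3B\le\frac{\nu_i}{4n}.$$
So for each $i$ there is an example $z_i'=(x_i',y_i')$ with $r_{w_i}(z_i')>1$ and $r_{w_l}(z_i')\le\tau_{il}$ for all $l\ne i$.

The $n\times n$ matrix with entries
$$a_{il}=(\nu_i/\nu_l)^{1/p}\,(\langle w_l,x_i'\rangle-y_i')$$
has rank at most $d+1$. Put $\beta=16+8C_3n$. In absolute value, its diagonal entries exceed one, and the entries below the diagonal are at most $\beta$. Above the diagonal $\nu_i\le\nu_l^{2/3}$, so those entries are at most $\beta\nu_0^{-1/6}$. Divide each row by its diagonal entry. Every permutation other than the identity uses an entry above the diagonal, so the determinant differs from one by at most $n!\,\beta^n\nu_0^{-1/6}$. This is less than one when $C_4$ is large, contradicting the rank bound. The claim follows.

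Apply Proposition 4.6 to the left endpoints of the occupied blocks, with $t=\ln(8(d+1)/\delta)$. Here $\Lambda\le L+Cd$, and each endpoint is at least $\nu_0^{2/3}\ge\Lambda$. With probability at least $1-\delta$, these conclusions hold together with (6) and Lemma 4.8.

Consider any $w$ on this event. We may assume $E_p(w)<m\,\mathrm{er}(w)\le\nu$. If $\nu<\nu_0$, then $\ln\ln(\nu+3)\le C\sqrt B$, and (5) gives the required bound. If $\nu\ge\nu_0$, Lemma 4.8 gives
$$m\,\mathrm{er}(w)\ge\hat\nu\ge\nu/2,\qquad\sum_{i:\,r_w(z_i)>2}r_w(z_i)^p\le2(E_p(w)-\hat\nu)\le2\nu^{3/5}.$$
Together with $E_p(w)\le\nu$, (6) and Markov's inequality, these show that $w$ is flat. By Lemma 4.8 it is also tame at the left endpoint of its block. Therefore
$$\sqrt{m\,\mathrm{er}(w)}\le\sqrt{\hat\nu}+\sqrt\Lambda+C\sqrt d\le\sqrt{E_p(w)}+\sqrt L+C\sqrt d.\qquad∎$$

The result is a form of Chebyshev's inequality in which the training error replaces the second moment. Both the regressor and the tolerance may be chosen after seeing the data.

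**Corollary 5.1** *For every distribution on $\mathbb R^d\times\mathbb R$, with probability at least $1-\delta$, all $w\in\mathbb R^d$ and all $\theta>0$ satisfy*
$$P\{|\langle w,x\rangle-y|>\theta\}\le\frac1m\left(\frac1\theta\sqrt{\sum_{i=1}^m(\langle w,x_i\rangle-y_i)^2}+\sqrt{\ln\frac1\delta}+C\sqrt d\right)^2 .$$

**Proof**: Apply Theorem 2.2(b) in dimension $d+1$, with inputs $(x,y)$, target zero, threshold one and weights $(w,-1)/\theta$. ∎

## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount, Economical convex coverings and applications, *SIAM Journal on Computing* **53** (2024). arXiv:2303.08349.

[2] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete and Computational Geometry* **4**, 387–421 (1989).

[3] L. Devroye, Bounds for the uniform deviation of empirical measures, *Journal of Multivariate Analysis* **12**, 72–79 (1982).

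[4] Y. Freund and R. E. Schapire, Large margin classification using the perceptron algorithm, *Proceedings of COLT*, 1998.

[5] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *Journal of Combinatorial Theory A* **69**, 217–232 (1995).

[6] S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, *Probability Theory and Related Fields* **185** (2023). arXiv:2101.04250.

[7] A. Kontorovich and K. G. Larsen, A fine-grained understanding of uniform convergence for halfspaces, arXiv:2605.06004, 2026.

[8] K. G. Larsen and N. Schalburg, Tight generalization bounds for large-margin halfspaces, arXiv:2502.13692, 2025.

[9] Y. Li, P. M. Long and A. Srinivasan, Improved bounds on the sample complexity of learning, *Journal of Computer and System Sciences* **62**, 516–527 (2001).

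[10] D. A. McAllester, Some PAC-Bayesian theorems, *Machine Learning* **37**, 355–363 (1999).

[11] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919, 2021.

[12] J. Shawe-Taylor and N. Cristianini, Further results on the margin distribution, *Proceedings of COLT*, 1999.

[13] J. Shawe-Taylor and N. Cristianini, On the generalization of soft margin algorithms, *IEEE Transactions on Information Theory* **48**(10) (2002).

[14] N. Srebro, K. Sridharan and A. Tewari, Smoothness, low noise and fast rates, *Advances in Neural Information Processing Systems* **23**, 2010.

[15] N. Zhivotovskiy and S. Hanneke, Localization of VC classes: beyond local Rademacher complexities, *Theoretical Computer Science* **742**, 27–49 (2018).

[16] L. Zhou, F. Koehler, D. J. Sutherland and N. Srebro, Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression, arXiv:2112.04470, 2021.

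## Appendix A

**Proof of Lemma 4.3**: A redundant constraint contributes zero. Every other constraint determines two opposite facets of $K$, and different such constraints determine different facets. Fix one for which $K_i$ is bounded, and put
$$f(t)=\frac{\operatorname{vol}_{d-1}\left(K_i\cap\{h:\langle h,a_i\rangle=t\}\right)}{\|a_i\|}.$$
This function is even, and it is log-concave by the Brunn–Minkowski inequality. Hence
$$\operatorname{vol}K_i=2\int_0^\infty f,\qquad\operatorname{vol}K=2\int_0^1f\le2f(0).$$
Log-concavity also gives $f(0)f(1+t)\le f(1)f(t)$ for $t\ge0$. Integrating over $t$, we obtain
$$1-\frac{\operatorname{vol}K}{\operatorname{vol}K_i}=\frac{\int_1^\infty f}{\int_0^\infty f}\le\frac{f(1)}{f(0)}\le\frac{2f(1)}{\operatorname{vol}K}.$$
The two cones joining the origin to the facets of constraint $i$ have total volume $2f(1)/d$. So the last expression is $d$ times the fraction of $K$ that they occupy. Cones over different facets have disjoint interiors, and summing over $i$ proves the lemma. ∎
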